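# Dimension-free Coarse-grained Identifiability of Independent Causal Mechanisms under Bi-Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A degenerate mixture prior, paired with an invertible generator, has been proposed for identifying independent causal mechanisms without labels. The existing guarantee needs an exact fit to the data distribution. We study data built from $m$ Gaussian transformation variables and $n$ independent slots, each of which selects one of $K\ge2$ equally likely mechanisms with a $q$-dimensional Gaussian input. The generator is an arbitrary $L$-bi-Lipschitz map. We prove that every $L$-Lipschitz generator–encoder pair with small Wasserstein and latent reconstruction loss per slot recovers the selections, up to permutations, with small average error. For $q=1$, each half of a mechanism is recovered separately. The bound does not depend on $n$, $m$, or the data dimension $D$. For fixed $K$, $q$, $L$ and accuracy, it follows that $D(2n)^{O(d/n)}$ unlabeled samples suffice, where $d$ is the latent dimension. This is polynomial when $m=O(n)$, although the mixture has $K^n$ components. When $L$, $m/n$ and $D/d^2$ exceed a constant, $(2n)^{\Omega(d/n)}$ samples are necessary, even with full supervision. The estimator is not computationally efficient, and the continuous inputs are not identifiable.

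**Keywords:** Causal mechanisms, generative model, identifiability, sample complexity

## 1. Introduction

According to the principle of independent causal mechanisms (ICM), complex data is assembled by modules that operate separately (Schölkopf et al., 2012). A learner that recovers these modules can ignore those that change across environments. With nonlinear generators, such recovery is impossible in general (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Most approaches therefore use auxiliary variables or an auxiliary dataset (Khemakhem et al., 2020; Parascandolo et al., 2018).

Wang, Nahrstedt, and Koyejo (2022) proposed an alternative. They give each data generating mechanism its own latent subspace and train the generator to be invertible. A diffeomorphism of the resulting union of subspaces must permute the subspaces, so the active mechanism can be read off without supervision.

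That argument concerns the exact support of the data distribution. It does not say *whether a model with small but nonzero loss is disentangled, or how much data is needed to find one*. The gap is serious when a sample is assembled from many parts. With $n$ parts and $K$ mechanisms per part, the support has $K^n$ curved pieces, and a dataset of polynomial size misses nearly all of them. Moreover, a small loss per part allows a total error of order $\sqrt n$, while neighboring pieces are only a constant distance apart.

We show that identifiability survives in this regime. Our contributions are the following, with $K$, the input dimension of each mechanism, and the Lipschitz bound $L$ held fixed:

- We bound the identification error by a function of the normalized loss alone, with no dependence on any dimension (Theorem 6).
- We deduce that $D(2n)^{O(d/n)}$ unlabeled samples suffice for any fixed accuracy, where $d$ and $D$ are the latent and data dimensions (Theorem 7).
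- We prove that the exponent $d/n$ is optimal once $L$, $d/n$ and $D/d^2$ exceed a constant. This holds even if the learner sees the latent variables of its training data (Theorem 8 and Corollary 9).

The curse of dimensionality thus applies to the dimension per part. A model with one part can need exponentially many samples, while a model with proportionally many parts needs only polynomially many.

## 2. The Generative Model with a Product of Degenerate Mixture Priors

### 2.1. The Prior

Fix $K\ge2$ and $q\ge1$, and split $\mathbb R^{Kq}$ into orthogonal $q$-dimensional coordinate subspaces $V_1,\dots,V_K$. A *slot* is drawn by choosing $i$ uniformly and sampling a standard Gaussian vector in $V_i$. The latent vector consists of $n\ge1$ independent slots $z_G=(z_1,\dots,z_n)$ and transformation variables $z_T\in\mathbb R^m$:

$$z=(z_G,z_T)\sim P=\Big(\frac1K\sum_{i=1}^K\mathcal N(0,I_{V_i})\Big)^{\otimes n}\otimes\mathcal N(0,I_m).\tag{1}$$

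Its support is $\mathcal Z=S^n\times\mathbb R^m\subset\mathbb R^d$, where $S=\bigcup_iV_i$ and $d=nKq+m$. For $n=1$, this is the prior in Eq. (1) of Wang et al. (2022), without the one-hot index that they append to it.

**Labels** The connected components of $S\setminus\{0\}$ are called *branches*. For $q\ge2$ there are $B=K$ branches, one per mechanism. For $q=1$ there are $B=2K$ half-axes. The *label* $\ell(u)\in[B]$ of $u\in\mathbb R^{Kq}$ is its nearest branch, with ties going to the smallest index. Under the prior, the label of a slot is uniform and independent of the position within the branch.

### 2.2. Generative Model

All norms are Euclidean, and $L\ge1$.

**Definition 1** *An $L$-model is a pair of $L$-Lipschitz maps, a generator $G:\mathbb R^d\to\mathbb R^D$ and an encoder $E:\mathbb R^D\to\mathbb R^d$. It is exact if $E(G(z))=z$ on $\mathcal Z$.*

By Kirszbraun's extension theorem, every $L$-bi-Lipschitz map $\mathcal Z\to\mathbb R^D$ gives an exact $L$-model.

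**Assumed Data Generating Process** For an unknown exact $L$-model $(G^*,E^*)$, we observe

$$x=G^*(z)+\xi,\qquad z\sim P,\qquad \mathbb E|\xi|\le\varepsilon\sqrt n.\tag{2}$$

The term $\xi$ may depend on $z$ in any way, so it covers both noise and misspecification.

**Running Example** Consider an animated character with $n$ parts, such as hair, shirt and shoes. Each part is drawn by one of $K$ mechanisms, whose input sets its size or shape. The variables $z_T$ control lighting and color. The generator may spread every part over all pixels. The task is to tell which mechanism drew each part.

**Self-supervised Loss** Let $P_x$ be the law of $x$, and let $W$ be the Wasserstein-1 distance. We use

$$\mathcal L(G,E)=\frac1{\sqrt n}\Big(W(G_\#P,P_x)+\mathbb E_{z\sim P}|z-E(G(z))|\Big).\tag{3}$$

These are the distribution matching and latent reconstruction terms of Wang et al. (2022), with the latter left unsquared. The factor $1/\sqrt n$ makes $\mathcal L$ a loss per slot.

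## 3. Identifiability Analysis

### 3.1. Definition of Identifiability

The prior is unchanged by reordering the slots or the branches of a slot. We measure error up to these symmetries. Write $E_j$ for the $j$th slot of $E$.

**Definition 2** *An alignment consists of a permutation $\sigma$ of $[n]$ and permutations $\pi_1,\dots,\pi_n$ of $[B]$. The coarse-grained error of an encoder is*

$$\operatorname{err}(E)=\min_{\sigma,\pi}\ \frac1n\sum_{j=1}^n\mathbb P\Big(\ell(E_j(x))\ne\pi_j\big(\ell(z_{\sigma(j)})\big)\Big).$$

One alignment must serve for all data points. A small error thus means that a typical learned label follows one true label, and is essentially unaffected by $z_T$ and the other slots.

### 3.2. Dimension-free Identifiability

Two models that fit the same data have latent spaces related as follows.

**Definition 3** *An $(\varepsilon,\Lambda)$-link, with $\Lambda\ge1$, is a pair of random vectors $z,y$, each with law $P$, for which there are smooth $\Lambda$-Lipschitz maps $F,\bar F:\mathbb R^d\to\mathbb R^d$ with*

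$$\mathbb E|y-F(z)|\le\varepsilon\sqrt n,\qquad\mathbb E|z-\bar F(y)|\le\varepsilon\sqrt n.$$

*We write $a,b\in[B]^n$ for the label vectors of $z,y$.*

The first lemma shows that continuous variables cannot leak into the labels.

**Lemma 4** *For every $(\varepsilon,\Lambda)$-link with $0<\varepsilon<1$, there is $f:[B]^n\to[B]^n$ such that*

$$\frac1n\sum_j\mathbb P(b_j\ne f_j(a))\le\begin{cases}C\varepsilon^{1/3},&q\ge2,\\ C(\log(1/\varepsilon))^{-1/72},&q=1,\end{cases}$$

*where $C$ depends only on $K,q,\Lambda$.*

To prove it, we move the continuous variables of $z$ and count how often a slot of $F(z)$ crosses the origin. For $q\ge2$ the origin is too small to be hit often. For $q=1$ it can be hit. However, a slot that passes from one branch to another is then sometimes on a third branch in between. Crossings at one time scale therefore force extra crossings at every smaller scale, and the Lipschitz bound limits their total.

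Lemma 4 still allows a learned label such as $a_1+a_2 \bmod B$. The second lemma excludes this.

**Lemma 5** *Consider an $(\varepsilon,\Lambda)$-link, and let $\sqrt\varepsilon\le\tau\le1/2$. Suppose that each of $a,b$ can be predicted from the other with average error at most $\tau$, in the sense of Lemma 4. Then some alignment satisfies*

$$\frac1n\sum_j\mathbb P\big(b_j\ne\pi_j(a_{\sigma(j)})\big)\le\frac{C}{\log(1/\tau)},$$

*where $C$ depends only on $K,q,\Lambda$.*

Here we resample the labels of the slots of $z$ that lie near the origin. A slot of $y$ that changes label must also lie near the origin, so each change reveals information about the radii of $y$. An entropy count then shows that one change in $a$ causes, on average, at most about one change in $b$. This forces most $b_j$ to follow a single coordinate of $a$.

The two lemmas give the ***main identifiability result***.

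**Theorem 6** *Let the data follow Eq. (2) with $0<\varepsilon<1/20$. Every $L$-model with $\mathcal L(G,E)\le\varepsilon$ satisfies*

$$\operatorname{err}(E)\le\begin{cases}C/\log(1/\varepsilon),&q\ge2,\\ C/\log\log(1/\varepsilon),&q=1.\end{cases}$$

*The constant $C$ depends only on $K,q,L$. In particular, it is independent of $n$, $m$ and $D$.*

The proofs are in Appendices A.2–A.4. The learned generator need not be injective. The guarantee also transfers to shifted environments: if the law of $z_T$ is reweighted by a density at most $R$, the error under the same alignment grows by at most a factor $R$.

Two ambiguities remain, even at zero loss.

First, the position within a branch is not identifiable. Let $v$ be a coordinate of $V_1$ in one slot, let $t$ be a coordinate of $z_T$, and let $\Phi$ be the normal distribution function. In the coordinates $(\Phi(v),\Phi(t))$, take a small closed disc inside $\{v>0\}$. Rotate its concentric circles by a smooth angle that vanishes near the boundary. This is a bi-Lipschitz diffeomorphism that preserves $P$ and makes $v$ depend on $t$. Hence Theorem 4 of Wang et al. (2022) cannot be read as saying that the learned $z_G$ is entirely free of $z_T$.

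Second, for $q=1$, every permutation of the half-axes is bi-Lipschitz and preserves $P$. One can recover the half-axes, but not which two of them form a mechanism.

### 3.3. Comparison to Other Identifiability Results

**Exact Identifiability without Supervision** Kivva et al. (2022) and Xu et al. (2026) treat Gaussian mixtures, including degenerate ones in the latter work, under piecewise affine generators. Manring and Huang (2026) treat Laplace-like sources under analytic generators. Closest in its conclusion is Barin-Pacela et al. (2024), who recover quantized factors under diffeomorphisms from discontinuities of the density. These results assume exact equality of distributions. Several of them also recover continuous variables, which is impossible in our class.

**Approximate Identifiability** Buchholz and Schölkopf (2024) and Nelson et al. (2026) prove stability for generators close to isometries. Their error bounds vanish as the distortion disappears. Ours vanishes with the loss, for every fixed distortion.

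**Finite Samples** Lyu and Fu (2022) and Jiang (2026) study nonlinear independent component analysis with an auxiliary variable and an encoder class of controlled Rademacher complexity. We assume neither. We know of no earlier bound, polynomial in the latent dimension, for unsupervised disentanglement over all generators of bounded distortion.

## 4. Self-supervised Training Method and Its Sample Complexity

Theorem 6 reduces identification to reaching a fixed loss per slot. We reach it by a minimum distance method (Yatracos, 1985). Take a finite net of exact $L$-models, and one Lipschitz discriminator for each pair of generators in the net. Return the model whose discriminator means best match the data. To fix the location of the data, we call a model *normalized* if $|G(0)|\le L\sqrt d$.

**Theorem 7** *For all $K,q,L$ and $\eta>0$, there are $\varepsilon,C>0$ with the following property. For all $n,m,D$, if the data follow Eq. (2) with a normalized $G^*$, then the method above, given*

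$$N\ge D\,(2n)^{Cd/n}$$

*independent samples of $x$, returns an encoder with $\operatorname{err}(E)\le\eta$ with probability at least $0.99$.*

For $m=O(n)$ the bound is $D\cdot\operatorname{poly}(n)$. A new sample then comes, with high probability, from a combination of mechanisms that never occurred in training. On average, the encoder still labels a $1-\eta$ fraction of its parts correctly.

For the lower bound, we let the subspace that carries $z_G$ turn randomly as $z_T$ varies. The Lipschitz bound permits turning at speed about $1/|z_G|\approx1/\sqrt n$, which produces the ratio $m/n$.

**Theorem 8** *There is $C$, depending only on $K,q$, with the following property. Let $1\le k\le m$ be an integer, and suppose that*

$$D\ge Cd^2,\qquad L\ge C\big(1+\sqrt{kn/m}\big),\qquad 1\le N\le\frac{(m/2k)^{k/2}}{Cd^2}.$$

*Consider any learner that receives $N$ independent pairs $(z,G^*(z))$ and returns a measurable encoder. For some normalized exact $L$-model and $\xi=0$, its error exceeds $1/4$ with probability at least $1/2$.*

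**Corollary 9** *Fix $K,q$ and $0<\eta\le1/4$. Let $N^*$ be the least number of noiseless unlabeled samples from which some learner achieves error at most $\eta$, with probability at least $0.99$, for all normalized exact $L$-models. If $L$, $m/n$ and $D/d^2$ exceed a constant depending on $K,q$, then*

$$(2n)^{cd/n}\le N^*\le D\,(2n)^{Cd/n},$$

*where $c,C>0$ depend only on $K,q,L,\eta$.*

The proofs are in Appendices A.5 and A.6. If $D$ is polynomial in $d$, the factor $D$ can be absorbed, and $N^*=(2n)^{\Theta(d/n)}$. In this regime, full supervision can improve only the constant in the exponent.

## 5. Related Work

**Rigidity of Products** In fixed dimension, quasi-isometries of products of sufficiently branching trees respect the factors (Kapovich et al., 1998). Topology alone gives no such rigidity in infinite dimension: by a theorem of Anderson, a countable product of tripods is a Hilbert cube (West, 1970). Our use of a third branch was suggested by Tsirelson's (1997) work on triple points. Subadditivity along Gaussian rotations appears in Kindler and O'Donnell (2012). Summing defects over scales follows the quantitative differentiation method of Cheeger et al. (2011).

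**Low-degree Methods** The last step of Lemma 5 is a version of the theorem of Friedgut, Kalai, and Naor (2002), which Alon et al. (2004) extended to larger alphabets. We include the standard proof, adapted to vector values. Hermite truncation is known to make Lipschitz functions learnable to fixed accuracy from polynomially many samples (Bizeul and Klartag, 2025), and our net is built in the same way. The new ingredient is that fixed accuracy suffices for identification.

## 6. Conclusion and Future Work

For a product of degenerate mixture priors and generators of bounded distortion, a small self-supervised loss per slot identifies the active branches in every dimension. In the regime of Corollary 9, the sample complexity is governed by the latent dimension per slot.

Three limitations remain. The estimator searches a very large net and needs to know $n,m,K,q,L$. The slots must be independent, up to the perturbation allowed in Eq. (2). Finally, the constant in the exponent of Theorem 7 is exponential in $1/\eta$ for $q\ge2$ and doubly exponential for $q=1$. A bound polynomial in $\varepsilon$ in Theorem 6 would make it polynomial in $1/\eta$.

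## Appendix A. Proofs

### A.1. Conventions

Positive constants $c,C$ may change from line to line. They depend only on the parameters allowed in the statement being proved. Lemmas 4 and 5 and Theorem 6 are trivial unless $\varepsilon$, or $\tau$, is below such a constant, so we assume that it is.

In Appendices A.1–A.4, the index $j$ is uniform on $[n]$ and independent of everything else, unless it is summed over or fixed. To *relabel* a slot is to move it to the same position in an independent uniform branch.

Define the *margin* $\mu(u)=\operatorname{dist}(u,\{u':\ell(u')\ne\ell(u)\})$. We use three elementary facts.

- If $\ell(u)\ne\ell(u')$, then $\mu(u)\le|u-u'|$. Consequently $\mu$ is 1-Lipschitz.
- Points $s,s'$ on different branches satisfy $|s-s'|\ge|s|$. Consequently $\mu(s)\ge|s|/2$ on $S$.
- A slot $s$ drawn from the prior satisfies $\mathbb P(|s|\le\delta)\le\delta^q$.

For a link, Cauchy–Schwarz gives $\mathbb E|F_j(z)-y_j|\le\varepsilon$. By Markov's inequality,

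$$\mathbb P\big(\mu(F_j(z))\le\delta\big)\le\beta(\delta):=(4\delta)^q+\varepsilon/\delta.\tag{4}$$

Likewise, for any random $u\in\mathbb R^{Kq}$,

$$\mathbb P(\ell(u)\ne b_j)\le3\sqrt{\mathbb E|u-y_j|}.\tag{5}$$

### A.2. Proof of Lemma 4

Let $\tilde z$ be a conditionally independent copy of $z$ given $a$. Let $f_j(a)$ be the most likely value of $\ell(F_j(z))$ given $a$. Every probability vector satisfies $1-\max_ip_i\le1-\sum_ip_i^2$. With Eq. (5), this gives

$$\mathbb P(b_j\ne f_j(a))\le3\sqrt\varepsilon+\mathbb P\big(\ell(F_j(z))\ne\ell(F_j(\tilde z))\big).\tag{6}$$

It remains to bound the last term.

**Step 1: counting crossings.** We will construct a stationary process $z(t)$ with continuously differentiable paths, constant labels and $z(0)=z$. Given $z(t)$, the coordinates of $\dot z(t)$ will be independent and centered, with variance at most 1. Put

$$X_t=F_j(z(t)),\qquad\Gamma(\theta)=\mathbb P\big(\ell(X_0)\ne\ell(X_\theta)\big).$$

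By stationarity, $\Gamma$ is subadditive. The Jacobian of $F_j$ has $Kq$ rows, each of norm at most $\Lambda$, so

$$\mathbb E\big[|\dot X_t|^2\,\big|\,j,z(t)\big]\le Kq\Lambda^2.\tag{7}$$

The label is locally constant where $\mu>0$. If $\ell(X_0)\ne\ell(X_\theta)$ and $\mu(X_0)>\delta$, the margin must therefore fall from $\delta$ to $0$, and

$$\int_0^\theta|\dot X_t|\,\mathbf 1\{\mu(X_t)\le\delta\}\,dt\ge\delta.\tag{8}$$

Taking expectations and using Eqs. (4) and (7), we get

$$\Gamma(\theta)\le(1+C\theta/\delta)\,\beta(\delta).\tag{9}$$

**Step 2: the case $q\ge2$.** Replace the Gaussian vector $v$ of each slot by $v\cos t+w\sin t$, where $w$ is an independent standard Gaussian in the same subspace. Do the same for $z_T$. This process has the required properties, and we may take $\tilde z=z(\pi/2)$. Eq. (9) with $\delta=\varepsilon^{1/3}$ gives $\Gamma(\pi/2)\le C\varepsilon^{1/3}$, which proves this case.

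**Step 3: the process for $q=1$.** Write the radius of slot $i$ as $\varphi(g_i)$, where $g_i$ is standard normal and $\varphi(g)=\Phi^{-1}((1+\Phi(g))/2)$. Then

$$\tfrac12e^{-g^2/2}\le\varphi'(g)=\frac{\Phi'(g)}{2\Phi'(\varphi(g))}\le1.$$

For the upper bound, write the ratio as $I(u)/(2I(u/2))$ with $u=1-\Phi(g)$ and $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave and vanishes at $0$.

Put $M=\log(1/\varepsilon)$ and $R=\sqrt{(\log M)/6}\ge1$. Let $\chi$ be a smooth function with values in $[0,1]$ and $|\chi'|\le2$, equal to 1 on $[0,R]$ and to 0 on $[R+1,\infty)$. Take a standard Gaussian $w=(w_1,\dots,w_n,w_T)$ independent of $(z,y)$.

Keeping all labels fixed, rotate each pair $(g_i,w_i)$ through the angle $t\chi(r_i)$, where $r_i=|(g_i,w_i)|$:

$$g_i(t)=g_i\cos(t\chi(r_i))+w_i\sin(t\chi(r_i)).$$

Rotate $(z_T,w_T)$ through the angle $t$. This flow preserves the Gaussian measure, so $z(t)$ is stationary. The velocity of the $i$th radius is $\varphi'(g_i(t))\chi(r_i)w_i(t)$. It is odd in $w_i(t)$ and at most $|w_i(t)|$ in size. Step 1 therefore applies, with constants independent of $R$. Taking $\delta=\theta+\sqrt\varepsilon$ in Eq. (9) gives

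$$\Gamma(\theta)\le C(\theta+\sqrt\varepsilon).\tag{10}$$

Fix $w$ and $|t|\le\pi/2$. The map from the initial radius of slot $i$ to its radius at time $t$ is the identity where $|g_i|\ge R+1$, in particular near radius $0$. Its derivative is at most $CRe^{(R+1)^2/2}\le Ce^{3R^2}$ in absolute value. Extend this map to an odd function on $\mathbb R$, and apply it to each coordinate of slot $i$. We obtain maps $\Psi_t(\cdot,w):\mathbb R^d\to\mathbb R^d$ such that

$$z(t)=\Psi_t(z,w),\qquad\operatorname{Lip}\Psi_t(\cdot,w)\le A:=CM^{1/2}.$$

**Step 4: crossings spend time near the origin.** Put $\gamma=\Gamma(\pi/2)$. We claim that $\gamma\le CM^{-1/6}$, and may assume $\gamma\ge M^{-1/6}$.

Let $\varepsilon^{1/4}\le\theta\le\varepsilon^{1/8}$. Subadditivity and Eq. (10) give $\gamma\le\frac{\pi}{2\theta}\Gamma(\theta)+C\theta$. Hence $\Gamma(\theta)\ge\gamma\theta/4$. Set

$$h=\gamma\theta/80,\qquad\delta=h/(10\Lambda^2A).$$

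For small $\varepsilon$ we have $\delta\ge\sqrt\varepsilon$, so $\beta(\delta)\le5\delta$ and $\beta(h)\le5h$. The event

$$\mathcal C=\{\ell(X_0)\ne\ell(X_\theta),\ \mu(X_0)>h,\ \mu(X_\theta)>h\}$$

has probability at least $\gamma\theta/4-10h=\gamma\theta/8$. Let $\mathcal A_t=\mathcal C\cap\{\mu(X_t)\le\delta\}$. By Eq. (8), Cauchy–Schwarz and Eq. (7),

$$\delta\,\mathbb P(\mathcal C)\le\mathbb E\int_0^\theta|\dot X_t|\mathbf 1_{\mathcal A_t}dt\le(C\theta\delta)^{1/2}\Big(\int_0^\theta\mathbb P(\mathcal A_t)\,dt\Big)^{1/2}.$$

Therefore

$$\frac1\theta\int_0^\theta\mathbb P(\mathcal A_t)\,dt\ge\frac{c\gamma^3\theta}{A}.\tag{11}$$

**Step 5: a third branch appears.** Fix $t\in(0,\theta)$. By stationarity, we may shift the three times $0,t,\theta$ in $\mathcal A_t$ to $-t,0,\theta-t$. For $s\in\{-t,\theta-t\}$, put

$$Y_s=F_j\big(\Psi_s(\bar F(y),w)\big).$$

Then $\mathbb E|Y_s-X_s|\le\Lambda A\varepsilon$. Outside an event of probability $CA\varepsilon/\delta\le CA\sqrt\varepsilon$, we have $|y_j-X_0|\le\delta$ and $|Y_s-X_s|\le\delta$ for both $s$. If $\mathcal A_t$ also occurs, then $\mu(y_j)\le2\delta$, so $|y_j|\le4\delta$.

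Obtain $y'$ from $y$ by relabeling slot $j$, and define $Y'_s$ from $y'$ in the same way. On the event just described, $|y-y'|\le8\delta$, so

$$|Y'_s-X_s|\le8\Lambda^2A\delta+\delta<h.$$

Thus $Y'_{-t}$ and $Y'_{\theta-t}$ have the same two distinct labels as $X_{-t}$ and $X_{\theta-t}$, whatever the new label is. The new label differs from both with probability $(B-2)/B\ge1/2$.

The triple $(j,y',w)$ has the same law as $(j,y,w)$. So $Y_{-t},y_j,Y_{\theta-t}$ have three distinct labels with probability at least $\frac12\mathbb P(\mathcal A_t)-CA\sqrt\varepsilon$. Moreover,

$$\mathbb P(\ell(Y_s)\ne\ell(X_s))\le\beta(\sqrt\varepsilon)+\Lambda A\sqrt\varepsilon\le CA\sqrt\varepsilon,$$

and Eq. (5) compares $y_j$ with $X_0$. The same lower bound, with a larger $C$, therefore holds for $X_{-t},X_0,X_{\theta-t}$. Three distinct labels give a surplus of 1 in the triangle inequality for disagreement. Hence

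$$\Gamma(t)+\Gamma(\theta-t)\ge\Gamma(\theta)+\tfrac12\mathbb P(\mathcal A_t)-CA\sqrt\varepsilon.$$

**Step 6: summing over scales.** Average the last inequality over $t$ and use Eq. (11). Since $\theta\ge\varepsilon^{1/4}$, the error term is negligible, and

$$\frac2\theta\int_0^\theta\Gamma(t)\,dt-\Gamma(\theta)\ge\frac{c\gamma^3\theta}A.$$

Put $J(\theta)=\theta^{-2}\int_0^\theta\Gamma(t)\,dt$. Then $J'(\theta)\le-c\gamma^3/(A\theta)$ almost everywhere on $[\varepsilon^{1/4},\varepsilon^{1/8}]$. We have $J\ge0$, and $J(\varepsilon^{1/4})\le C$ by Eq. (10). Integration gives $\gamma^3M/A\le C$, which proves the claim.

Finally, let $\tilde z$ have labels $a$, radii $\varphi(w_i)$ and transformation variables $w_T$. It differs from $z(\pi/2)$ only in slots with $r_i>R$. Thus

$$\mathbb E|\tilde z-z(\pi/2)|^2\le4n\,\mathbb E[r_1^2;\,r_1>R]=4n(R^2+2)e^{-R^2/2}\le CnM^{-1/18}.$$

It follows that $\mathbb E|F_j(\tilde z)-X_{\pi/2}|\le CM^{-1/36}$. By Eq. (4) and Markov's inequality at the threshold $M^{-1/72}$, these two points have different labels with probability at most $CM^{-1/72}$. Adding $\gamma$ and using Eq. (6) completes the proof. ∎

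### A.3. Proof of Lemma 5

Let $f$ be the predictor of $b$ from $a$. Put $p=\sqrt\tau$ and $\kappa=1-1/B$. Choose $\delta$ with $\mathbb P(|z_1|\le\delta)=p$, so that $p\le\delta^q\le Cp$.

Obtain $z'$ from $z$ by relabeling every slot of radius at most $\delta$. Then $z'\sim P$. Since radii are independent of labels, its label vector $a'$ arises from $a$ by resampling each coordinate independently with probability $p$. Define

$$\mathcal J_j=\{f_j(a)\ne f_j(a')\},\qquad s=\frac1n\sum_j\mathbb P(\mathcal J_j).$$

**Step 1: changed slots have small radius.** Put $\Delta=|F_j(z)-F_j(z')|$. Since $\mathbb E|z-z'|^2\le4\delta^2pn$, we have $\mathbb E\Delta^2\le4\Lambda^2\delta^2p$. Draw $y'$ so that $(z',y')$ has the law of $(z,y)$. Outside an event $\mathcal B$ of probability at most $2\tau+2\varepsilon/\delta\le4\tau$,

$$\ell(y_j)=f_j(a),\quad\ell(y_j')=f_j(a'),\quad|y_j-F_j(z)|\le\delta,\quad|y'_j-F_j(z')|\le\delta.$$

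On $\mathcal J_j\setminus\mathcal B$, the points $y_j,y'_j$ lie on different branches. Hence

$$|y_j|\le|y_j-y'_j|\le\Delta+2\delta.\tag{12}$$

**Step 2: an entropy count.** Let $\rho=(|y_1|,\dots,|y_n|)$. Write $H$ for entropy and $I$ for mutual information. Since $\rho$ is independent of $b$, Fano's inequality gives

$$I(\rho;a)\le I(\rho;a\mid b)\le H(a\mid b)\le Cn\tau\log(1/\tau)\le Cnp.$$

Each coordinate of $a'$ differs from that of $a$ with probability $\kappa p$. Therefore

$$I(\rho;a,a')\le I(\rho;a)+H(a'\mid a)\le n\big(\kappa p\log(1/p)+Cp\big).\tag{13}$$

For a lower bound, define

$$\psi(r)=\log\big(1+p^{-1}\min\{1,(\delta/r)^{q+1}\}\big)\ge0.$$

We have $\mathbb E\min\{1,(\delta/\rho_1)^{q+1}\}\le\int_0^1\delta^qu^{-q/(q+1)}du\le Cp$. Thus $\mathbb Ee^{\psi(\rho_1)}\le C$. Independence of the radii, data processing and the Donsker–Varadhan inequality give

$$I(\rho;a,a')\ge\sum_jI(\rho_j;\mathbf 1_{\mathcal J_j})\ge\sum_j\mathbb P(\mathcal J_j)\,\mathrm{KL}\big(P_{\rho_j\mid\mathcal J_j}\,\|\,P_{\rho_j}\big)\ge\sum_j\mathbb E\big[\mathbf 1_{\mathcal J_j}(\psi(\rho_j)-C)\big].$$

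By Eq. (12), $\psi(\rho_j)\ge\log(1/p)-C(1+\Delta^2/\delta^2)$ on $\mathcal J_j\setminus\mathcal B$. Hence

$$\tfrac1nI(\rho;a,a')\ge(s-4\tau)\log(1/p)-Cs-Cp.$$

Comparing with Eq. (13), and using $\tau\log(1/p)\le p$, we conclude that

$$s\le\kappa p\Big(1+\frac C{\log(1/p)}\Big).\tag{14}$$

**Step 3: the predictors are nearly of degree one.** Fix $j$, and let $u(a)\in\mathbb R^B$ be the one-hot encoding of $f_j(a)$. Let $W^j_k$ be the squared $L^2$ norm of the degree-$k$ part of its orthogonal (Efron–Stein) decomposition. These weights sum to 1, and

$$\mathbb P(\mathcal J_j)=\sum_k\big(1-(1-p)^k\big)W_k^j\ge p(1-W_0^j)+p(1-p)W^j_{\ge2}.$$

Put $\tau_j=\mathbb P(b_j\ne f_j(a))$. Since $b_j$ is uniform, $W_0^j\le1/B+\tau_j$. With $e_j=\tau_j+W^j_{\ge2}$, Eq. (14) yields

$$\frac1n\sum_je_j\le\frac C{\log(1/\tau)}.\tag{15}$$

**Step 4: each predictor follows one slot.** Fix $j$ with $e_j\le1/4$, so that $W_1^j\ge\kappa-e_j\ge1/4$. Let $v=v_0+\sum_iv_i(a_i)$ be the part of $u$ of degree at most one, and put $\alpha_i=\mathbb E|v_i|^2$.

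Consider the matrix $Q=vv^\top-\operatorname{diag}(v)$. Since $uu^\top=\operatorname{diag}(u)$, we have $\mathbb E\|Q\|_F\le3\sqrt{e_j}$. Every function $g$ of degree at most two on the uniform space $[B]^n$ satisfies $\|g\|_2\le C_B\|g\|_1$ (O'Donnell, 2014, Chapter 10). Hence $\mathbb E\|Q\|_F^2\le Ce_j$.

The degree-two part of $Q$ is the orthogonal sum $\sum_{i<k}(v_iv_k^\top+v_kv_i^\top)$. Each term has squared norm at least $2\alpha_i\alpha_k$. Thus

$$W^j_1\big(W^j_1-\max_i\alpha_i\big)\le\sum_{i\ne k}\alpha_i\alpha_k\le Ce_j.$$

Let $\sigma(j)$ be an index maximizing $\alpha_i$. Then

$$\mathbb E\big(1-|\mathbb E[u\mid a_{\sigma(j)}]|^2\big)=W^j_{\ge2}+W_1^j-\alpha_{\sigma(j)}\le Ce_j.$$

Let $\pi_j(a_{\sigma(j)})$ be the most likely value of $f_j(a)$ given $a_{\sigma(j)}$. As in Eq. (6), we get $\mathbb P(b_j\ne\pi_j(a_{\sigma(j)}))\le Ce_j$.

Call $j$ good if $e_j$ is small enough that this bound is below $1/(2B)$. For good $j$, the map $\pi_j$ is onto, because $b_j$ is uniform. So it is a permutation. Suppose that distinct good $j,k$ had $\sigma(j)=\sigma(k)$. Then $b_k=\pi_k\pi_j^{-1}(b_j)$ would hold with probability above $1/2$. By independence, that probability is $1/B\le1/2$.

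Hence $\sigma$ is injective on the good indices. Extend it arbitrarily to an alignment. Eq. (15) bounds both the average error on the good indices and the fraction of remaining indices by $C/\log(1/\tau)$. ∎

### A.4. Proof of Theorem 6

Choose an optimal coupling in Eq. (3) and glue it to Eq. (2). This gives $(z,x,y)$ with $y\sim P$ and

$$\mathbb E|G(y)-x|+\mathbb E|y-E(G(y))|\le\varepsilon\sqrt n.$$

In particular, $\mathbb E|G(y)-G^*(z)|\le2\varepsilon\sqrt n$. The maps $F=E\circ G^*$ and $\bar F=E^*\circ G$ are $L^2$-Lipschitz, and

$$\mathbb E|y-F(z)|\le(1+2L)\varepsilon\sqrt n,\qquad\mathbb E|z-\bar F(y)|\le2L\varepsilon\sqrt n.$$

Mollification makes both maps smooth, keeps their Lipschitz bound, and changes them uniformly by at most $\varepsilon$. So $(z,y)$ is a $(4L\varepsilon,L^2)$-link.

Definition 3 is symmetric in $z$ and $y$, so Lemma 4 applies in both directions. Lemma 5 then aligns $b$ with $a$ at the stated rate. Finally, $\mathbb E|E(x)-y|\le L\varepsilon\sqrt n$. By Eq. (5), replacing $b_j$ with $\ell(E_j(x))$ adds at most $3\sqrt{L\varepsilon}$ to the error. ∎

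### A.5. Proof of Theorem 7

Choose $\varepsilon<1/200$ such that the bound of Theorem 6 at $10\varepsilon$ is at most $\eta$.

**The net.** View an $L$-Lipschitz $G$ as a function of the $n$ mechanism indices and the $nq+m$ Gaussian coordinates. Expand it in a product orthonormal basis, with coefficients $\widehat G_\alpha\in\mathbb R^D$. Use Hermite polynomials for the Gaussians. For each index, use the constant and $K-1$ further functions, which we assign degree one.

The degree-weighted energy equals the expected squared Frobenius norm of the Gaussian gradient plus the expected conditional variances over the indices. Therefore

$$\sum_\alpha\deg(\alpha)\,|\widehat G_\alpha|^2\le L^2(nq+m)+L^2nq\le L^2d.$$

Truncation at degree $k=\lceil16L^2d/(\varepsilon^2n)\rceil$ has $L^2(P)$ error at most $\varepsilon\sqrt n/4$. Since $n(K-1)+nq+m\le d$, the number of retained basis functions is at most

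$$\binom{d+k}{k}\le\big(e(1+d/k)\big)^k\le(6n)^k.$$

A normalized generator has $\mathbb E|G(z)|^2\le4L^2d$. So the truncations lie in a ball of radius $2L\sqrt d$ and dimension at most $D(6n)^k$. Cover this ball by balls of radius $\varepsilon\sqrt n/4$. From each small ball that contains the truncation of a normalized exact $L$-model, choose one such model. We obtain an $\varepsilon\sqrt n$-net $\mathcal M$ in $L^2(P)$ with

$$\log|\mathcal M|\le D(6n)^k\log(1+16L\sqrt d/\varepsilon).$$

**The discriminators.** For each pair in $\mathcal M$, choose a 1-Lipschitz function that vanishes at $0$ and attains the Wasserstein distance between the generated laws. Clip it to $[-r,r]$, where $r=4L^2d/(\varepsilon\sqrt n)$. Under any generator in the net, clipping changes its mean by at most $\mathbb E|G(z)|^2/r\le\varepsilon\sqrt n$.

Let $W_{\mathcal M}$ be the largest absolute difference of means over these discriminators. Then $W_{\mathcal M}\le W$ always, and $W\le W_{\mathcal M}+2\varepsilon\sqrt n$ between members of the net.

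Let $\widehat P_x$ be the empirical law. By Hoeffding's inequality, $W_{\mathcal M}(\widehat P_x,P_x)\le\varepsilon\sqrt n$ with probability at least $0.99$, provided that

$$N\ge\frac{2r^2}{\varepsilon^2n}\log(200|\mathcal M|^2).$$

Since $d\le(2n)^{d/n}$, the right side is at most $D(2n)^{Cd/n}$.

**The estimator.** Let $(G,E)\in\mathcal M$ minimize $W_{\mathcal M}(G_\#P,\widehat P_x)$. The net contains a generator $G_0$ with $W(G_{0\#}P,P_x)\le2\varepsilon\sqrt n$. So the minimum is at most $3\varepsilon\sqrt n$, and $W_{\mathcal M}(G_\#P,G_{0\#}P)\le6\varepsilon\sqrt n$. It follows that $W(G_\#P,P_x)\le10\varepsilon\sqrt n$. The model is exact, so $\mathcal L(G,E)\le10\varepsilon$, and Theorem 6 applies. ∎

### A.6. Proofs of Theorem 8 and Corollary 9

**Step 1: a random family of frames.** Let $D'=\lceil C_0d^2\rceil$. Let

$$U:(\mathbb R^{m+1})^{\otimes k}\otimes\mathbb R^{nKq}\to\mathbb R^{D'}$$

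have independent $\mathcal N(0,1/D')$ entries. Let $\mathcal T$ consist of the unit vectors

$$u^{\otimes k}\otimes s\qquad\text{and}\qquad k^{-1/2}\,\partial_v(u^{\otimes k})\otimes s,$$

where $u,v,s$ are unit vectors and $v\perp u$. Both families are $Ck^2$-Lipschitz images of subsets of a product of three unit balls of total dimension at most $3d$. Since $k\le d$, Dudley's entropy bound shows that the Gaussian width of $\mathcal T$ is at most $C\sqrt{d\log(2d)}$.

For a symmetric set of unit vectors, the matrix deviation inequality bounds $\mathbb E\sup_{\zeta\in\mathcal T}\big||U\zeta|-1\big|$ by $C/\sqrt{D'}$ times the Gaussian width (Vershynin, 2018, Theorem 9.1.1). For large $C_0$, we thus have, with probability at least $0.99$,

$$1/2\le|U\zeta|\le2\quad\text{for all }\zeta\in\mathcal T.\tag{16}$$

For $t\in\mathbb R^m$, let $u(t)$ be the unit vector in the direction of $\big(t,(\sqrt m/2-|t|)_+\big)$. That vector has norm at least $\sqrt m/4$, so $u$ is $C/\sqrt m$-Lipschitz. Define $V(t)s=U(u(t)^{\otimes k}\otimes s)$. Under Eq. (16), all singular values of $V(t)$ lie in $[1/2,2]$. Integration along great circles gives

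$$\|V(t)-V(t')\|\le C\sqrt{k/m}\,|t-t'|.$$

**Step 2: the generator.** Let $\Pi$ be the projection onto the ball of radius $10\sqrt{nq}$ in $\mathbb R^{nKq}$. Define

$$G^*(z)=\big(z_T,\ V(z_T)\,\Pi z_G,\ z_G-\Pi z_G\big),$$

padded with zeros to dimension $D$. Then $G^*(0)=0$.

Under Eq. (16), the middle block is $\lambda$-Lipschitz in $z_T$, with $\lambda=C\sqrt{kn/m}$. So $G^*$ is $(4+\lambda)$-Lipschitz. Conversely, suppose two outputs are at distance $r$. The corresponding values of $z_T$, $\Pi z_G$ and $z_G-\Pi z_G$ then differ by at most $r$, $2(1+\lambda)r$ and $r$. So the inverse is $(4+2\lambda)$-Lipschitz. Under Eq. (16), $G^*$ therefore belongs to a normalized exact $L$-model.

**Step 3: the samples hide the labels.** Draw $N$ training samples and $N'=\lceil C_1n\rceil$ test samples, with $C_1$ a large constant. For sample $i$, put $u_i=u(z_T^{(i)})$ and $s_i=z_G^{(i)}/|z_G^{(i)}|$. Its middle block is $|\Pi z_G^{(i)}|\,\omega_i$, where $\omega_i=U(u_i^{\otimes k}\otimes s_i)$.

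Given all latent vectors, the $D'$ rows of the matrix $\sqrt{D'}(\omega_i)_i$ are independent $\mathcal N(0,\Sigma)$ vectors, with

$$\Sigma_{ii'}=\langle u_i,u_{i'}\rangle^k\langle s_i,s_{i'}\rangle.$$

We have $\mathbb P(|z_T|<\sqrt m/2)\le e^{-0.3m}$. The moment formula on the sphere then gives, for $i\ne i'$,

$$\mathbb E\,\Sigma_{ii'}^2\le(2k/m)^k+2e^{-0.3m}\le3(2k/m)^k.$$

The last step uses $(2k/m)^k\ge e^{-m/(2e)}$.

Define an *ideal experiment* by replacing the $\omega_i$ with independent $\mathcal N(0,I/D')$ vectors that are also independent of all latents. By the Gaussian relative entropy formula and Pinsker's inequality, the joint laws of latents and observations in the two experiments differ in total variation by at most

$$C\sqrt{D'}\;\mathbb E\|\Sigma-I\|_F\le Cd\,(N+N')\,(2k/m)^{k/2}\le0.01.$$

The last inequality follows from $N+N'\le CdN$ and the assumed bound on $N$.

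**Step 4: no learner succeeds.** Let $\mathcal E$ be the event that, under some alignment, the returned encoder gets at most $0.3nN'$ test labels wrong.

Call a test sample *hidden* if $|z_G|\le10\sqrt{nq}$. Each is hidden with probability at least $0.99$. For large $C_1$, at least $0.9N'$ are hidden with probability at least $0.99$. In the ideal experiment, the labels of the hidden samples are independent and uniform given the training data and all test observations.

For a fixed alignment, each hidden label is thus predicted wrongly with probability $1-1/B\ge1/2$, independently of the others. By Hoeffding's inequality, at most $0.3nN'$ errors occur with probability at most $e^{-cnN'}$. There are $n!(B!)^n\le e^{Cn^2}$ alignments. For large $C_1$, it follows that $\mathbb P(\mathcal E)\le0.02$ in the ideal experiment, and so $\mathbb P(\mathcal E)\le0.03$ in the real one.

Suppose that the learner had error at most $1/4$, with probability above $1/2$, for every normalized exact $L$-model. Whenever its error is at most $1/4$, Hoeffding's inequality over the independent test samples gives $\mathcal E$ with probability at least $0.99$. Together with Eq. (16), this yields $\mathbb P(\mathcal E)\ge0.99^2/2$, a contradiction. This proves Theorem 8. ∎

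**Proof of Corollary 9** The upper bound is Theorem 7. For the lower bound, take $k=\lfloor m/(4n)\rfloor$ in Theorem 8. Then $kn/m\le1/4$ and $m/(2k)\ge2n$. Once $m/n$ exceeds a constant, we also have $k\ge d/(16n)$ and $Cd^2=Cn^2(d/n)^2\le(2n)^{k/4}$. Theorem 8 therefore rules out every $N\le(2n)^{k/4}$, and in particular every $N\le(2n)^{d/(64n)}$. ∎
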